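\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\br}{\mathbf r}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\DeclareMathOperator{\re}{Re}

\title{Any Ritz value set, but not every admissible harmonic Ritz value set, is possible for large normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Ritz and harmonic Ritz values that can be prescribed in the first $k$ steps of Arnoldi and GMRES for a complex normal matrix whose eigenvalues are left free. For order $n$, every Ritz value set is possible if $k\le\sqrt{3n}-3$, and almost none is possible if $k\ge\sqrt{3n}$. Harmonic Ritz values are restricted from the second step on, whatever the order. The largest disk about $1$ in which they can be chosen freely has radius $e^{-\pi\sqrt{k/2}}$, up to a factor polynomial in $k$. Positive, strictly decreasing residual norms can be prescribed together with every harmonic Ritz value set sufficiently close to $1$ if and only if their squares lie in the interior of the moment cone of $[0,1]$.
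\end{abstract}

\section{Introduction}
The Arnoldi method and GMRES \cite{SS} are the standard Krylov subspace methods for non-Hermitian eigenvalue problems and linear systems. By results of Greenbaum and Strako\v s \cite{GS} and Greenbaum, Pt\'ak, and Strako\v s \cite{GPS}, eigenvalues alone place no restriction on the GMRES residual norms. Duintjer Tebbens and Meurant \cite{DM} proved that the Ritz values of all steps can be chosen freely. Du \cite{Du} and Du, Duintjer Tebbens, and Meurant \cite{DDM} obtained the counterpart for harmonic Ritz values: in the absence of stagnation, all finite nonzero values are admissible, and they can be combined with any decreasing residual norms.

The matrices in these constructions are in general nonnormal, and one would like to know whether nonnormality causes the arbitrary behavior. For residual norms alone it does not, since unitary matrices generate every convergence curve \cite{GS,GPS}. For Ritz values of normal matrices, restrictions that replace Hermitian interlacing have been studied by Fan and Pall \cite{FP}, Malamud \cite{Mal}, Carden and Hansen \cite{CH}, and, for Krylov subspaces, by Bujanovi\'c \cite{Buj} and Meurant \cite{Meu}. These papers relate the Ritz values from one subspace to the spectrum. In the other direction, a theorem of Alfaro and Vigil \cite{AV} allows one Ritz value per step to be prescribed in the open unit disk for a unitary matrix. Chen and Soodhalter \cite{CS} recently examined how another structure, that of tridiagonal Toeplitz matrices, limits prescribed GMRES behavior.

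Here we prescribe \emph{all} values in the first $k$ steps and require the matrix to be normal. Matrices are complex, arithmetic is exact, and the eigenvalues are not prescribed. We obtain three main results.
\begin{itemize}
\item Every Ritz value set is possible for a normal matrix of order $n$ when $k\le\sqrt{3n}-3$, and almost none is when $k\ge\sqrt{3n}$ (Theorem~\ref{order}). Thus normality by itself implies no relation between the Ritz values of different steps.
\item Harmonic Ritz values of normal matrices do satisfy such relations, independently of the order and the spectrum (Theorem~\ref{persist}). They can be chosen freely in a disk about $1$ of radius $e^{-\pi\sqrt{k/2}}/(200k^3)$, but not in one of radius greater than $Ce^{-\pi\sqrt{k/2}}$. The same bounds hold for Ritz values near $0$ under the constraint $\|\bA\|\le1$ (Theorem~\ref{radius}).
\item For positive, strictly decreasing residual norms, the theorem of \cite{Du,DDM} holds for normal matrices and all harmonic Ritz value sets sufficiently close to $1$ exactly when the squared norms lie in the interior of the moment cone of $[0,1]$ (Theorem~\ref{curve}).
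\end{itemize}
To our knowledge these questions have not been answered before. The constructions differ from those in \cite{DM,Du,DDM}: we build the spectral measure of the initial vector rather than the Hessenberg matrix.

Section 2 translates the problem into moment equations, and sections 3, 4, and 5 contain the three results in turn.

We write $\bA^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $D(c,\rho)$ for the closed disk with center $c$ and radius $\rho$. An array $(x_{ab})$ is Hermitian if $x_{ba}=\bar x_{ab}$. Measures are finite and positive. Finally,
\[
E_k:=e^{-\pi\sqrt{k/2}}.
\]

\section{Preliminaries}
Let $\bA\in\CC^{n\times n}$, let $\|\br_0\|=1$, and put $\KK_a=\operatorname{span}\{\br_0,\bA\br_0,\dots,\bA^{a-1}\br_0\}$. Whenever we consider $k$ steps, we require $\dim\KK_k=k$. Let the columns of $\bV_a$ be an orthonormal basis of $\KK_a$. The Ritz values at step $a$ are the eigenvalues of $\bH_a=\bV_a^*\bA\bV_a$. For nonsingular $\bA$, the harmonic Ritz values are the eigenvalues $\theta$ of
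\[
(\bA\bV_a)^*(\bA\bV_a)\mathbf y=\theta\,\bH_a^*\mathbf y .
\]
They are nonzero. They are all finite if and only if $\bH_a$ is nonsingular, that is, GMRES does not stagnate at step $a$. We consider only this case. The GMRES residual is then \cite{Fr}
\begin{equation}\label{respoly}
\br_a=\varphi_a(\bA)\br_0,\qquad \varphi_a(z)=\prod_{i=1}^a\Bigl(1-\frac z{\theta_i^{(a)}}\Bigr),
\end{equation}
where $\theta_1^{(a)},\dots,\theta_a^{(a)}$ are the harmonic Ritz values. We put $\varphi_0=1$.

A \emph{$k$-step set} is a family $\Theta=\{\Theta^{(1)},\dots,\Theta^{(k)}\}$ in which $\Theta^{(a)}$ is an unordered $a$-tuple of complex numbers. We identify it with the monic polynomials
\[
p_a(z)=\prod_{\theta\in\Theta^{(a)}}(z-\theta)=z^a+\sum_{c<a}p_{ac}z^c,\qquad 1\le a\le k,
\]
and hence with a point $(p_{ac})$ of $\RR^{k(k+1)}$. We say that $\Theta$ lies in a disk if all its entries do.

We call $\{\bA,\br_0\}$ a \emph{normal pair} of order $n$ if $\bA\in\CC^{n\times n}$ is normal. Its \emph{spectral measure} $\mu$ gives each eigenvalue the squared norm of the component of $\br_0$ in the corresponding eigenspace. For polynomials $p$ and $q$,
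\[
(q(\bA)\br_0)^*p(\bA)\br_0=\int p\bar q\,d\mu .
\]
Conversely, a measure with $n$ atoms is, after normalization, the spectral measure of a pair with a diagonal matrix of order $n$. The order can always be increased by taking a direct sum with an identity matrix and padding $\br_0$ with zeros.

\begin{proposition}\label{equations}
Let $\{\bB,\br_0\}$ be a normal pair whose spectral measure $\mu$ has at least $k$ atoms. For a $k$-step set $\Theta$ and $\eta\ge0$, consider the equations
\begin{equation}\label{orth}
\int p_a(z)\,\bar z^{\,b}(1+\eta\bar z)\,d\mu=0,\qquad 0\le b<a\le k.
\end{equation}
{\rm(i)} For $\eta=0$, they hold if and only if $\Theta$ is the Ritz value set of $\{\bB,\br_0\}$.

\noindent{\rm(ii)} Let $\eta>0$, let $\bA=\bI+\eta\bB$ be nonsingular, and let the entries of $1+\eta\Theta$ be nonzero. Then they hold if and only if $1+\eta\Theta$ is the harmonic Ritz value set of $\{\bA,\br_0\}$.
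\end{proposition}

\begin{proof}
The Ritz values of $\bB$ are the zeros of the unique monic $p$ of degree $a$ with $p(\bB)\br_0\perp\KK_a$. This gives (i). In (ii), the matrices $\bA$ and $\bB$ have the same Krylov subspaces. The GMRES polynomial is the unique $\varphi$ of degree at most $a$ with $\varphi(0)=1$ and $\varphi(\bA)\br_0\perp\bA\KK_a$, and it has degree $a$ exactly when there is no stagnation. Since $\bA\KK_a$ is spanned by $(\bI+\eta\bB)\bB^b\br_0$, $b<a$, the claim follows from \eqref{respoly}.
\end{proof}

Equations \eqref{orth} involve only the \emph{moment array}
\[
\gamma_{ab}=\int z^a\bar z^{\,b}\,d\mu,\qquad 0\le a,b\le k.
\]
If this array is positive definite, the support of $\mu$ has at least $k+1$ points. We need two standard facts from convexity.

\begin{proposition}\label{convex}
Let $\mu\neq0$ have compact support $K$.

\noindent{\rm(i)} Some measure with at most $(k+1)^2$ atoms, all in $K$, has the same moment array as $\mu$.

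\noindent{\rm(ii)} If $K$ contains $k+1$ distinct circles centered at $0$, then every Hermitian array close enough to that of $\mu$ is the moment array of a measure on $K$.
\end{proposition}

\begin{proof}
After normalization, the array of $\mu$ lies in the convex hull of the compact set $\{(z^a\bar z^{\,b}):z\in K\}$, which is contained in a real affine space of dimension $(k+1)^2-1$. Carath\'eodory's theorem gives (i).

The arrays of measures on $K$ form a convex cone. If (ii) fails, a supporting hyperplane gives a nonzero real-valued $F=\sum_{a,b\le k}c_{ab}z^a\bar z^{\,b}$ with $F\ge0$ on $K$ and $\int F\,d\mu=0$. Then $F=0$ on $K$. The $d$th Fourier coefficient of $F$ on $|z|=s$ is $s^{|d|}$ times a polynomial in $s^2$ of degree at most $k$. It vanishes for $k+1$ positive radii, so $F=0$, a contradiction.
\end{proof}

The next identity will be used in sections 4 and 5.

\begin{proposition}\label{identity}
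Suppose a normal pair $\{\bA,\br_0\}$ has the harmonic Ritz values $1,\dots,1,1+\varepsilon$ at step $b+1$, with $\varepsilon$ real. Let $\mu$ be the spectral measure of $\{\bA-\bI,\br_0\}$, and put
\begin{equation}\label{TN}
d\nu=|1+z|^2d\mu,\qquad T_j=\int|z|^{2j}d\mu,\qquad N_j=\int|z|^{2j}d\nu .
\end{equation}
Then $(1+\varepsilon)(T_b-T_{b+1})=(1-\varepsilon)N_b$.
\end{proposition}

\begin{proof}
Equation \eqref{orth} with $\eta=1$ and $a=b+1$ reads $\int|z|^{2b}(z-\varepsilon)(1+\bar z)\,d\mu=0$. Take real parts and use
\[
2\re\bigl[(z-\varepsilon)(1+\bar z)\bigr]=(1-\varepsilon)|1+z|^2-(1+\varepsilon)(1-|z|^2).\qedhere
\]
\end{proof}

\section{Ritz values for normal matrices of prescribed order}
A spectral measure with $n$ atoms has $3n-1$ real parameters, and a $k$-step set has $k(k+1)$. We show that this count predicts the number of free steps to within an additive constant.

\begin{theorem}\label{order}
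Let $k\ge1$.

\noindent{\rm(i)} If $3n\ge(k+3)^2$, every $k$-step set is the Ritz value set of a normal pair of order $n$.

\noindent{\rm(ii)} If $3n\ge(k+3)^2$, there is $\delta>0$ such that every $k$-step set in $D(1,\delta)$ is the harmonic Ritz value set of a normal pair of order $n$.

\noindent{\rm(iii)} If $3n\le k(k+1)$, the $k$-step sets that occur as Ritz or harmonic Ritz value sets of normal pairs of order $n$ form a set of Lebesgue measure zero.
\end{theorem}

Ritz values scale with the matrix, so for (i) it is enough to reach all sets near $0$. We construct a measure whose off-diagonal moments vanish and can be varied independently. Its atoms lie near regular polygons of very different sizes, each of which controls three consecutive values of $a+b$. Splitting a Jacobian by separation of scales is the idea behind the tropical approach to secant dimensions \cite{Dr}. Here it must be done at a zero of the moment map and with positive weights.

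\begin{lemma}\label{polygon}
Let $N$ be odd. Let $S$ be a set of pairs $(a,b)$ of nonnegative integers, symmetric under $a\leftrightarrow b$, on which $0<|a-b|<N$ and $a+b$ lies among three consecutive integers. Consider the map
\[
(w,\zeta)\in\RR^N\times\CC^N\longmapsto\Bigl(\sum_{l=1}^Nw_l\zeta_l^a\bar\zeta_l^{\,b}\Bigr)_{(a,b)\in S}
\]
into the real space of Hermitian arrays on $S$. At $w_l=1$, $\zeta_l=e^{2\pi\mathrm il/N}$, this map vanishes and its derivative is surjective.
\end{lemma}

\begin{proof}
The map vanishes because $N$ does not divide $a-b$. A linear functional annihilating the range of the derivative is given by a real-valued polynomial $F=\sum_Sc_{ab}z^a\bar z^{\,b}$ that vanishes, with its gradient, at all $N$th roots of unity. Apply the discrete Fourier transform to the values of $F$, $z\partial_zF$, and $\bar z\partial_{\bar z}F$ at these points. For $0<d<N$ we get
\begin{equation}\label{classes}
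\sum_{(a,b)\in S,\ a-b\in\{d,\,d-N\}}c_{ab}\,(1,a,b)=(0,0,0).
\end{equation}
The integers $d$ and $d-N$ have opposite parity, while $a+b\equiv a-b\pmod2$. So one of the two differences can occur only with the middle value of $a+b$, and the other only with the two outer values. In the coordinates $(a+b,a-b)$, the pairs in \eqref{classes} are therefore among the vertices of a nondegenerate triangle. The vectors $(1,a,b)$ in \eqref{classes} are thus linearly independent, and $F=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{order}]
Put $q=\lfloor k/3\rfloor$. The pairs with $0\le a,b\le k$ and $a\ne b$ satisfy $|a+b-k|\le k-1$, so they are partitioned by the sets
\[
S_j=\{(a,b):0\le a,b\le k,\ a\ne b,\ |a+b-k-3j|\le1\},\qquad -q\le j\le q.
\]
Since $|a-b|\le k-|a+b-k|$, we have $|a-b|\le k$ on $S_0$ and $|a-b|\le k-3|j|+1$ on $S_j$ for $j\neq0$. Let $n_j$ be the least odd integer exceeding the respective bound. It exceeds the bound by $1$ or $2$, and the latter requires $j=0$ or $j\equiv k\pmod2$. There are at most $q+2$ such indices. Hence
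\begin{align*}
\sum_jn_j&\le k+1+2\sum_{j=1}^q(k-3j+2)+q+2\\
&=k+3+\frac{(k+1)^2-(k+1-3q)^2}3\le\frac{k^2+5k+9}3\le\frac{(k+3)^2}3 .
\end{align*}

For $\tau>0$, let $\mu$ be the measure with
\[
\text{mass }\ \tau^{2ki+3i^2}w_{il}\ \text{ at the point }\ \tau^{-2i}\zeta_{il},\qquad -q\le i\le q,\quad 1\le l\le n_i .
\]
For $(a,b)\in S_j$ write $a+b=k+3j+e$ with $e\in\{-1,0,1\}$. Then
\begin{equation}\label{scaled}
\tau^{3j^2+2ej}\gamma_{ab}=\sum_{i=-q}^q\tau^{3(i-j)^2-2e(i-j)}\sum_{l=1}^{n_i}w_{il}\zeta_{il}^a\bar\zeta_{il}^{\,b}.
\end{equation}
The exponent on the right is $0$ for $i=j$ and a positive integer otherwise. So the right-hand sides define a map that is smooth also at $\tau=0$, where it is the direct sum of the maps of Lemma~\ref{polygon}. At $\tau=0$, $w_{il}=1$, $\zeta_{il}=e^{2\pi\mathrm il/n_i}$, it vanishes and its derivative in $(w,\zeta)$ is surjective.

By the implicit function theorem, for each small $\tau>0$ there is a nearby $(w,\zeta)$ with the same two properties. Fix such a $\tau$, small enough that all masses are positive and all atoms are distinct. There are at least $n_0>k$ atoms. By \eqref{scaled}, the map $(w,\zeta)\mapsto(\gamma_{ab})_{b<a}$ vanishes at this point and has surjective derivative there.

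Now regard \eqref{orth} as a system for $(w,\zeta)$ with parameters $\eta$ and $p_{ac}$. When all parameters are zero, it is the system $\gamma_{ab}=0$, $b<a$. A second application of the implicit function theorem gives $\varepsilon\in(0,1)$ such that \eqref{orth} has a nearby solution whenever $0\le\eta\le\varepsilon$ and $\Theta$ lies in $D(0,\varepsilon)$. Decreasing $\varepsilon$, we may assume that the masses stay positive, the atoms stay distinct, and $1+\eta z\ne0$ at every atom. Proposition~\ref{equations} with $\eta=0$, followed by scaling of the matrix, proves (i). With $\eta=\varepsilon$ it proves (ii) for $\delta=\varepsilon^2$.

For (iii), parametrize spectral measures by $n$ complex points and $n$ real weights with sum $1$. The coefficients of $p_a$ solve a square linear system whose entries are polynomials in these $3n-1$ real parameters. For Ritz values its matrix is $(\gamma_{cb})_{b,c<a}$, which is nonsingular because $\dim\KK_a=a$. For harmonic Ritz values it is $(\gamma_{c,b+1})_{b,c<a}$, which is congruent to the nonsingular matrix $\bH_a^*$. In either case the attainable sets lie in the image of a smooth map from an open subset of $\RR^{3n-1}$ to $\RR^{k(k+1)}$. This image has measure zero since $3n-1<k(k+1)$.
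\end{proof}

If the order may grow further, a random initial vector does not prevent this behavior.

\begin{corollary}
For every $k$-step set $\Theta$ and every $\varepsilon>0$ there is a normal matrix with the following property. If $\br_0$ is uniformly distributed on the unit sphere, then with probability at least $1-\varepsilon$ the Ritz values of the first $k$ steps, suitably ordered, are within $\varepsilon$ of the entries of $\Theta$.
\end{corollary}

\begin{proof}
Take a spectral measure realizing $\Theta$, with masses $w_l$ at $\lambda_l$. Form a diagonal matrix in which $\lambda_l$ occurs $\lceil Nw_l\rceil$ times, and write $\br_0$ as a normalized Gaussian vector. By the law of large numbers, the masses of its spectral measure tend to $w_l$ in probability as $N\to\infty$. The polynomials $p_a$ depend continuously on positive masses.
\end{proof}

\section{Harmonic Ritz values in a prescribed disk}
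The restriction to a disk in Theorem~\ref{order}(ii) cannot be removed by enlarging the matrix. The following inequality shows that a harmonic Ritz value much smaller than the others of its step forces small values at all later steps.

\begin{theorem}\label{persist}
Let a $k$-step set be the harmonic Ritz value set of a normal pair. Then, for $1\le j<k$ and any ordering of the values at step $j$,
\[
\frac1{|\theta_1^{(j)}|}\le4\Biggl(\sum_{i=2}^j\frac1{|\theta_i^{(j)}|}+\sum_{i=1}^k\frac1{|\theta_i^{(k)}|}\Biggr).
\]
\end{theorem}

\begin{proof}
Let $S$ be the expression in parentheses and let $\mu$ be the spectral measure of the pair. Write $\varphi_j=(1-wz)\psi$ with $w=1/\theta_1^{(j)}$. Put $d\sigma=|\psi|^2d\mu$ and $m=\int|z|^2d\sigma=\|\bA\psi(\bA)\br_0\|^2>0$. Since $\varphi_j$ is orthogonal to $z\psi$,
\[
\int\bar z\,d\sigma=wm,\qquad\|\br_j\|^2=\sigma(\CC)-|w|^2m .
\]
Let $c=(\varphi_k/\psi)'(0)$, so that $|c|\le S$. We claim that
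\begin{equation}\label{pointwise}
|\varphi_k(z)|^2\ge|\psi(z)|^2\bigl(1+2\re(cz)-8S^2|z|^2\bigr),\qquad z\in\CC .
\end{equation}
If $S|z|\ge1/2$, the right-hand side is nonpositive. Otherwise apply the bound $|\log(1-v)+v|\le|v|^2$, valid for $|v|\le1/2$, to each linear factor of $\varphi_k$ and $\psi$. This gives $\log|\varphi_k/\psi|^2\ge2\re(cz)-2S^2|z|^2$, and \eqref{pointwise} follows from $e^x\ge1+x$.

Integrating \eqref{pointwise} and using $\|\br_k\|\le\|\br_j\|$, we obtain $|w|^2m\le2S|w|m+8S^2m$. Hence $|w|\le4S$.
\end{proof}

For example, the admissible set $\Theta^{(1)}=(1)$, $\Theta^{(2)}=(9,10)$ occurs for no normal pair. We now measure how much freedom remains. Let $\delta_k$ be the supremum of all $\delta<1$ such that every $k$-step set in $D(1,\delta)$ is the harmonic Ritz value set of a normal pair. No bound on the order or the norm is imposed. Let $\rho_k$ be the supremum of all $\rho$ such that every $k$-step set in $D(0,\rho)$ is the Ritz value set of a normal pair, of any order, with $\|\bA\|\le1$.

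\begin{theorem}\label{radius}
There is an absolute constant $C$ such that, for all $k\ge1$,
\[
\frac{E_k}{200k^3}\le\delta_k\le CE_k,\qquad\frac{E_k}{100k^3}\le\rho_k\le CE_k .
\]
Matrices of order at most $(k+1)^2$ suffice for both lower bounds. For $\delta_k$ they can be chosen with $\|\bA-\bI\|\le1/2$.
\end{theorem}

Both directions use the products introduced by Newman \cite{New} for rational approximation of $|x|$.

\subsection{The lower bounds}
We place the spectrum on $k$ circles. The averaging argument in the next proof is Newman's.

\begin{lemma}\label{fekete}
There are distinct $t_1,\dots,t_k\in(0,1]$ such that
\[
\sqrt{t_i}\,B_i\ge E_k,\qquad B_i:=\prod_{l\ne i}\frac{|t_i-t_l|}{t_i+t_l},\qquad 1\le i\le k.
\]
\end{lemma}

\begin{proof}
Maximize $\prod_i\sqrt{t_i}\prod_{i<l}|t_i-t_l|/(t_i+t_l)$ over $(0,1]^k$. The function tends to $0$ when some $t_i$ does, so it attains a positive maximum. At the maximum, $t_i$ maximizes $G(t)=\sqrt t\prod_{l\ne i}|t-t_l|/(t+t_l)$ on $(0,1]$. For $u>0$,
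\[
\int_0^\infty\log\frac{|t-u|}{t+u}\,\frac{dt}t=-\frac{\pi^2}2,
\]
and the integrand is nonpositive. Thus the mean of $\log G$ over $[e^{-L},1]$ with respect to $dt/t$ is at least $-L/4-k\pi^2/(2L)$. For $L=\pi\sqrt{2k}$ this equals $\log E_k$.
\end{proof}

With these points, define
\[
s_i=\sqrt{t_i},\qquad m_i=\prod_{l=1}^k\frac1{t_i+t_l},\qquad M_j=\sum_{i=1}^km_is_i^{\,j}\quad(j\in\mathbb Z).
\]
Since $E_k\le s_i\le1$,
\begin{equation}\label{Mratio}
M_{j+1}\le M_j\le M_{j+1}/E_k .
\end{equation}
Let $\sigma$ be the measure that spreads mass $m_i$ uniformly over the circle $|z|=s_i$, for each $i$.

\begin{lemma}\label{density}
Let $(x_{ab})_{0\le a,b\le k}$ be Hermitian with zero diagonal, and let $|x_{ab}|\le YM_{a+b-1}$. Then there is a continuous real function $g$ on the $k$ circles with
\[
\int z^a\bar z^{\,b}g\,d\sigma=x_{ab}\quad(0\le a,b\le k),\qquad|g|\le4k^2Y/E_k .
\]
\end{lemma}

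\begin{proof}
We seek $g(s_ie^{\mathrm i\omega})=2\re\sum_{d=1}^kg_{di}e^{-\mathrm id\omega}$. Its diagonal moments vanish, and the remaining conditions are
\begin{equation}\label{freq}
\sum_im_is_i^{2b+d}g_{di}=x_{b+d,b},\qquad 1\le d\le k,\quad 0\le b\le k-d .
\end{equation}
Let $\sum_{j=0}^{k-1}\ell_{ij}t^j$ be the Lagrange basis polynomials for the nodes $t_i$, and put $\Delta_i=\prod_{h\ne i}|t_i-t_h|=B_i/(2t_im_i)$. The nodes are positive, so the coefficients alternate in sign, and
\begin{equation}\label{lagrange}
\sum_j|\ell_{ij}|\,t_l^{\,j}=\frac{\prod_{h\ne i}(t_l+t_h)}{\Delta_i}=\frac1{m_l(t_l+t_i)\Delta_i}.
\end{equation}

Fix $d$ and write $d=2c+e$ with $e\in\{1,2\}$. Set $\xi_{b+c}=x_{b+d,b}$ for $0\le b\le k-d$, noting that $b+c\le k-1$. Set the other entries of $(\xi_0,\dots,\xi_{k-1})$ to zero. Then $|\xi_j|\le YM_{2j+e-1}$. Define $g_{di}$ by
\[
m_is_i^eg_{di}=\sum_j\ell_{ij}\xi_j .
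\]
Lagrange interpolation gives $\sum_im_is_i^eg_{di}t_i^{\,j}=\xi_j$, which includes \eqref{freq}. By \eqref{lagrange} and the inequality $s_l^{e-1}/(t_l+t_i)\le s_i^{e-1}/t_i$,
\[
m_is_i^e|g_{di}|\le\frac Y{\Delta_i}\sum_l\frac{s_l^{e-1}}{t_l+t_i}\le\frac{kYs_i^{e-1}}{t_i\Delta_i}=\frac{2kYm_is_i^{e-1}}{B_i}.
\]
Lemma~\ref{fekete} now gives $|g_{di}|\le2kY/E_k$. Summing over $d$ proves the bound on $g$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{radius}]
Let $\rho=E_k/(100k^3)$, let $\Theta$ lie in $D(0,\rho)$, and let $\eta\in\{0,1/2\}$. We solve \eqref{orth} by a measure
\[
d\mu=\bigl(|1+\eta z|^{-2}+g\bigr)\,d\sigma,
\]
where $g$ comes from Lemma~\ref{density} for an array $x$ to be determined. The integral $\int z^c\bar z^{\,b}(1+\eta z)^{-1}d\sigma$ equals $(-\eta)^{b-c}M_{2b}$ if $c\le b$, and $0$ otherwise. So \eqref{orth} becomes
\begin{equation}\label{fixed}
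x_{ab}=-\eta x_{a,b+1}-\sum_{c<a}p_{ac}(x_{cb}+\eta x_{c,b+1})-\sum_{c\le b}p_{ac}(-\eta)^{b-c}M_{2b},\qquad b<a .
\end{equation}
The right-hand sides define a real affine map on the Hermitian arrays with zero diagonal. Give this space the norm $\max_{b<a}|x_{ab}|/M_{a+b-1}$.

We have $|p_{ac}|\le(k\rho)^{a-c}$. Put $u=k\rho/E_k\le1/100$. By \eqref{Mratio},
\[
|p_{ac}|M_{c+b}\le|p_{ac}|M_{c+b-1}\le u^{a-c}M_{a+b-1}.
\]
Hence the linear part of \eqref{fixed} has norm at most $\frac12+\frac32\cdot\frac u{1-u}<\frac34$. For $c\le b<a$, \eqref{Mratio} also gives
\[
|p_{ac}|M_{2b}\le|p_{ac}|M_{b+c}\le k\rho\,u^{a-c-1}M_{a+b-1},
\]
so the constant part has norm at most $2k\rho$. Therefore \eqref{fixed} has a solution of norm at most $8k\rho$. The corresponding $g$ satisfies
\[
|g|\le\frac{32k^3\rho}{E_k}=0.32<\frac49\le|1+\eta z|^{-2}
\]
on the circles. Thus $\mu$ is positive and its support consists of $k$ circles in the unit disk. In particular, its moment array is positive definite.

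By Proposition~\ref{convex}(i), we can replace $\mu$ by a measure on these circles with at least $k+1$ and at most $(k+1)^2$ atoms. This gives a normal pair $\{\bB,\br_0\}$ with $\|\bB\|\le1$. For $\eta=0$ its Ritz value set is $\Theta$. For $\eta=1/2$ the harmonic Ritz value set of $\{\bI+\bB/2,\br_0\}$ is $1+\Theta/2$, an arbitrary set in $D(1,\rho/2)$.
\end{proof}

\subsection{The upper bounds}
We use the following theorem of Ganelius \cite{Gan}; see also \cite[Lemma 1]{JH} and \cite[Theorem 4.2]{TOS}. There is an absolute constant $C_0$ such that for each $K\ge1$ there are $u_1,\dots,u_K>0$ with
\begin{equation}\label{ganelius}
\sqrt t\,\prod_{i=1}^K\frac{|t-u_i|}{t+u_i}\le C_0E_K,\qquad0\le t\le1 .
\end{equation}

\begin{lemma}\label{alternate}
Let $\nu\ne0$ be a measure with finite support and $N_b=\int|z|^{2b}d\nu$. Let $g$ be a real function on the support with $|g(z)|\le2|z|(1+|z|)$. If $0<\delta\le1$ and
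\[
N_{b+1}\le3N_b,\qquad(-1)^b\int|z|^{2b}g\,d\nu\ge\delta N_b,\qquad0\le b\le k-2,
\]
then $\delta\le C_1E_k$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Put $h=\lceil3\sqrt k\,\rceil$ and $K=k-1-h$. Since $\delta\le1$, we may assume that $k$ is so large that $K\ge1$. The polynomial $P(t)=\prod_{i=1}^K(9u_i+t)$ has positive coefficients and degree at most $k-2$. Hence
\[
\delta\int P(|z|^2)\,d\nu\le\int g(z)P(-|z|^2)\,d\nu .
\]
For $|z|\le3$ we have $|g|\le8|z|$, and \eqref{ganelius} bounds the integrand on the right by $24C_0E_KP(|z|^2)$. For $|z|>3$ we have $|g|\le\frac83|z|^2\le24(|z|^2/9)^h$ and $|P(-|z|^2)|\le P(|z|^2)$. Moreover $N_{b+h}\le3^hN_b$ for $b\le K$, so
\[
\int|z|^{2h}P(|z|^2)\,d\nu\le3^h\int P(|z|^2)\,d\nu .
\]
It follows that $\delta\le24C_0E_K+24\cdot3^{-h}$. Finally, $\sqrt k-\sqrt K\le(h+1)/\sqrt k\le5$ and $3^{-h}\le E_k$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{radius}]
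Let $\rho=\rho_k/2$, which is at most $1/2$. The set with $p_{b+1}(z)=z^b(z-(-1)^b\rho)$, $0\le b<k$, is realized by a spectral measure $\mu$ in the unit disk. By \eqref{orth},
\[
\int|z|^{2b}z\,d\mu=(-1)^b\rho\int|z|^{2b}d\mu .
\]
Lemma~\ref{alternate} with $\nu=\mu$ and $g=\re z$ gives $\rho_k\le2C_1E_k$.

Next let $\delta=\delta_k/2\le1/2$, and define $\varepsilon_b$ by
\[
\frac{1-\varepsilon_b}{1+\varepsilon_b}=1-(-1)^b\delta,\qquad\text{that is,}\qquad\varepsilon_b=\frac{(-1)^b\delta}{2-(-1)^b\delta}.
\]
Since $|\varepsilon_b|\le\delta$, some normal pair has the harmonic Ritz values $1,\dots,1,1+\varepsilon_b$ at step $b+1$ for all $0\le b<k$. In the notation \eqref{TN}, Proposition~\ref{identity} gives
\begin{equation}\label{DN}
T_b-T_{b+1}=\bigl(1-(-1)^b\delta\bigr)N_b,\qquad 0\le b<k .
\end{equation}
The left-hand side is nonincreasing in $b$, because
\[
T_b-2T_{b+1}+T_{b+2}=\int|z|^{2b}(1-|z|^2)^2d\mu\ge0.
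\]
Thus $N_{b+1}\le3N_b$ for $b\le k-2$. This takes the place of a bound on $\|\bA\|$.

The point $-1$ is not an atom of $\mu$, since $\bA$ is nonsingular. From \eqref{DN} and the identity $|1+z|^2-(1-|z|^2)=2\re[z(1+\bar z)]$ we get
\[
\int|z|^{2b}\,2\re\frac z{1+z}\,d\nu=(-1)^b\delta N_b .
\]
Subtract consecutive equations. With $g(z)=2(1-|z|^2)\re\frac z{1+z}$, this yields
\[
\int|z|^{2b}g\,d\nu=(-1)^b\delta(N_b+N_{b+1}),\qquad0\le b\le k-2 .
\]
Since $\bigl|1-|z|\bigr|\le|1+z|$, we have $|g|\le2|z|(1+|z|)$. Lemma~\ref{alternate} gives $\delta_k\le2C_1E_k$.
\end{proof}

\begin{remark}
The decay in Theorem~\ref{radius} is caused by normality. For general matrices the analogue of $\delta_k$ equals $1$ by \cite{DDM}, and the analogue of $\rho_k$ is at least $1/(8k)$. To see the latter, let $\Theta$ lie in $D(0,1/(4k))$. As in \cite{DM}, let $\bU$ be the unit upper triangular matrix whose columns hold the coefficients of $1,p_1,\dots,p_k$. Summing over superdiagonals gives $\|\bU-\bI\|\le e^{1/4}-1<1/3$. Let $\mathbf S$ be the downward shift and $\bA=\bU^{-1}\mathbf S\bU$. Then $\|\bA\|\le2$, and the coordinate vectors satisfy $p_a(\bA)\mathbf e_1=\mathbf e_{a+1}$. So $\{\bA/2,\mathbf e_1\}$ has the Ritz value set $\Theta/2$.
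\end{remark}

\section{Harmonic Ritz values of normal matrices for given residual norms}
We finally prescribe the residual norms as well. By scaling, the center $1$ in the next theorem may be replaced by any nonzero complex number.

\begin{theorem}\label{curve}
Let $1=f_0>f_1>\dots>f_k>0$. For a real polynomial $Q(t)=\sum_{j=0}^kq_jt^j$, put $L(Q)=\sum_jq_jf_j^2$. The following statements are equivalent.

\noindent{\rm(a)} There is $\delta>0$ such that every $k$-step set in $D(1,\delta)$ is the harmonic Ritz value set of a normal pair with $\|\br_j\|=f_j$ for $0\le j\le k$.

\noindent{\rm(b)} $L(Q)>0$ for every $Q\ne0$ of degree at most $k$ that is nonnegative on $[0,1]$.
\end{theorem}

Condition (b) says that $(f_0^2,\dots,f_k^2)$ is an interior point of the cone of moment sequences of measures on $[0,1]$.

\begin{proof}
Assume (b). By the separation theorem, $(f_j^2)$ is interior to the convex cone generated by the vectors $(1,t,\dots,t^k)$, $0<t<1$. It remains in this cone after subtracting small positive multiples of $k+1$ such vectors. Hence $f_j^2=\sum_iw_it_i^{\,j}$, a finite sum with $w_i>0$ and at least $k+1$ distinct $t_i\in(0,1)$. Let $\mu_0$ have density $w_i(1-t_i)|1+z|^{-2}$ with respect to normalized arc length on each circle $|z|^2=t_i$. The Fourier series of the Poisson kernel gives
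\[
\int(-z)^a(-\bar z)^b\,d\mu_0=f^2_{\max(a,b)},\qquad0\le a,b\le k .
\]

For a set $\Theta$ near $1$, define $\varphi_a$ by the product in \eqref{respoly} and put $\psi_a(z)=\varphi_a(1+z)$. These polynomials have degrees $0,\dots,k$, so the conditions
\begin{equation}\label{gram}
\int\psi_a\bar\psi_b\,d\mu=f^2_{\max(a,b)},\qquad0\le a,b\le k,
\end{equation}
determine a Hermitian array $(\gamma_{ab})$ that depends continuously on $\Theta$. If all entries of $\Theta$ equal $1$, then $\psi_a=(-z)^a$ and the array is that of $\mu_0$. By Proposition~\ref{convex}, for $\Theta$ close enough to $1$ the array is positive definite and belongs to a finitely supported measure $\mu$ in $|z|<1$. Its total mass is $f_0^2=1$.

By \eqref{gram}, $\psi_a$ is orthogonal to $\psi_b-\psi_{b-1}$ for $1\le b\le a$. These differences vanish at $-1$ and have degrees $1,\dots,a$, so they span the same space as $(1+z)z^b$, $b<a$. If $\{\bB,\br_0\}$ is the diagonal pair of $\mu$, it follows that $\varphi_a$ is the GMRES polynomial of $\{\bI+\bB,\br_0\}$. Its residual norm is $f_a$ by \eqref{gram}. This proves (a).

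Now assume (a), and put $d_j=f_j^2-f_{j+1}^2>0$. Fix $0\le b<k$ and a small real $\varepsilon\ne0$. Apply (a) to the set whose entries all equal $1$, except for one entry $1+\varepsilon$ at step $b+1$. We use the notation \eqref{TN} and $\psi_j(z)=\varphi_j(1+z)$. For $j\ne b+1$ we have $\psi_j=(-z)^j$, so $T_j=f_j^2$. Furthermore,
\[
(-z)^{b+1}=\psi_{b+1}(z)-\frac{\varepsilon}{1+\varepsilon}(-z)^b(1+z)
\]
is an orthogonal decomposition, whence $T_{b+1}=f_{b+1}^2+\varepsilon^2N_b/(1+\varepsilon)^2$. Together with Proposition~\ref{identity}, applied at each step, this gives
\[
N_b=(1+\varepsilon)^2d_b,\qquad T_{b+1}=f_{b+1}^2+\varepsilon^2d_b,\qquad N_j=T_j-T_{j+1}\quad(j\ne b,\ j<k).
\]

Let $Q\ne0$ be nonnegative on $[0,\infty)$. If $\deg Q\le k$, then
\[
0\le\int Q(|z|^2)\,d\mu=L(Q)+\varepsilon^2d_bq_{b+1}.
\]
If $Q$ has a negative coefficient, it is not $q_0$, and choosing $b$ with $q_{b+1}<0$ shows that $L(Q)>0$. If it has none, $L(Q)>0$ is obvious. If $\deg Q\le k-1$, then also
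\[
0\le\int Q(|z|^2)\,d\nu=L\bigl((1-t)Q\bigr)+d_b\bigl((2\varepsilon+\varepsilon^2)q_b+\varepsilon^2q_{b+1}\bigr).
\]
Choosing $b$ with $q_b\ne0$, and a small $\varepsilon$ of the opposite sign, shows that $L((1-t)Q)>0$.

By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sz}, a polynomial nonnegative on $[0,1]$ has the form $u^2+t(1-t)v^2$ or $tu^2+(1-t)v^2$, where $u$ and $v$ are real polynomials and neither summand has larger degree than the sum. Each nonzero summand is of one of the two kinds just treated. This proves (b).
\end{proof}

\begin{remark}
Taking $Q=t^{j-1}(t-c)^2$ with $c\in\RR$ in (b) gives $f_j^2<f_{j-1}f_{j+1}$ for $1\le j<k$. Thus, for normal matrices, the harmonic Ritz values can be free near a point only if the reduction factors $f_j/f_{j-1}$ strictly increase. A related sublinearity holds for the cycles of restarted GMRES \cite{VL}.
\end{remark}

\begin{remark}
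The nearly minimal order in Theorem~\ref{order} and the nearly maximal radius in Theorem~\ref{radius} come from different constructions, and we do not know whether one matrix can achieve both. The exact power of $k$ in Theorem~\ref{radius} also remains open, as does a description of all harmonic Ritz value sets of normal pairs.
\end{remark}

\end{document}
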